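\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\avg}{\frac1n\sum_{i=1}^n}

\title{\bf Non-convex M-estimators That Are Tractable for Every Response Vector: A Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Mei, Shi and Xu showed that a non-convex regression M-estimator has a unique stationary point in a fixed ball when outliers are sufficiently rare. We prove that, if the residual scale is estimated by holding the average of a bounded loss at a level $b$, uniqueness holds on all of $\R^p$ and for every response vector. This requires that $b$ lie below an explicit threshold $b^*$, and it fails above $b^*$. The estimator tolerates any fraction $\delta<b$ of outlying responses. For Gaussian features, the largest threshold over all losses is exactly $1/2-1/\pi$, and we construct a loss attaining it. The results need $n\gtrsim p$ samples, or $n\gtrsim s_0\log(ep/s_0)$ with a sparsity penalty. The errors are of order $\delta+\sqrt{p/n}$ and $\delta+\sqrt{s_0\log(ep/s_0)/n}$, without symmetry or moment conditions on the noise. We also prove that the original ball-constrained estimators have a unique stationary point at these sample sizes, with these errors.
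\end{abstract}

\section{Introduction}

A bounded loss lets a regression estimator discard gross outliers, at the price of a non-convex objective. Zhang, Mei, Shi and Xu \cite{ZMSX} studied when this price is harmless. In their model $y_i=\ip{\theta_0}{x_i}+\epsilon_i$, the features are sub-Gaussian, and a fraction $\delta$ of the errors is arbitrary and may depend on the features. Their estimator solves
\begin{equation}\label{orig}
\min_{\|\theta\|_2\le r}\ \avg\rho(y_i-\ip{\theta}{x_i})+\lambda\|\theta\|_1 .
\end{equation}
Theorems 2 and 3 of \cite{ZMSX} state that \eqref{orig} has a unique stationary point when $\delta$ is small and the clean noise is symmetric and suitably regular. For $\lambda=0$ they require $n\gtrsim p\log n$ and give error $O(\delta+\sqrt{p\log n/n})$. For $s_0$-sparse $\theta_0$ they require $n\gtrsim s_0\log^2p$ and bounded features with a density. The constants depend on $r$. For Welsch's loss, the contamination allowed by their Corollary 2 is exponentially small in $r^2$.

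We remove the ball, the conditions on the noise law and the dependence of uniqueness on $\delta$ by letting the data choose the scale of the loss. Normalize $\sup\rho=1$, fix $b\in(0,1)$, and put
\begin{equation}\label{FS}
F_\sigma(\theta)=\avg\rho\Big(\frac{y_i-\ip{\theta}{x_i}}{\sigma}\Big),\qquad
S(\theta)=\inf\{\sigma>0:F_\sigma(\theta)<b\}.
\end{equation}
A minimizer of $S$ is an S-estimator \cite{RY}. It is the M-estimator whose scale makes the minimal risk equal to $b$. Our contributions are as follows.

First, we find the exact threshold $b^*$ below which $S$ has one stationary point in $\R^p$ for \emph{every} $y\in\R^n$, given $n\gtrsim p$ (Theorem \ref{t1}). That point has error $O(\delta+\sqrt{p/n})$ for every $\delta<b$ (Theorem \ref{t2}). Outliers thus affect accuracy but not uniqueness.

Second, the same threshold governs a penalized version when $p\gg n$, with no side constraint and $n\gtrsim s_0\log(ep/s_0)$ (Theorem \ref{t3}). A first-order method approximates the estimator from any starting point (Corollary \ref{alg}).

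Third, for the unchanged problem \eqref{orig}, we remove the extra logarithms from both theorems of \cite{ZMSX}. We also drop the boundedness and density assumptions on the features, and choose $\lambda$ without knowing $\delta$ (Theorem \ref{t4}).

Fourth, for Gaussian features we optimize over the loss and obtain $\max_\rho b^*=1/2-1/\pi\approx0.182$ (Theorem \ref{t5}).

\subsubsection*{Related works}
The analysis in \cite{ZMSX} builds on Mei, Bai and Montanari \cite{MBM}, who treat \eqref{orig} without outliers and also need $n\gtrsim s_0\log^2p$ for uniqueness. Loh \cite{Loh} studies stationary points near $\theta_0$ and proves local uniqueness with non-convex penalties. Montanari and Saeed \cite{MS} characterize the local minima in a bounded region when $n/p$ is a large constant and the features are Gaussian. They control the exponential growth rate of the number of local minima.

The closest antecedent of our argument is due to Hammouda, Ndaoud and Seghouane \cite{HNS}. They show that the Welsch risk has positive curvature on a set where enough residuals are small. As that set need not be convex, they pass to a small ball around $\theta_0$, reached from a least absolute deviation fit. We instead use the sublevel sets of the risk, prove that they are convex, and determine how high the level can be.

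S-estimators are usually approximated from many random starts \cite{SY}. Uniqueness of the population functional is known under symmetry and shape conditions \cite{TT}. Uniqueness for all data after estimating the scale has a classical precedent in the Cauchy location--scale likelihood \cite{Copas}.

Error rates like ours are known for convex losses, up to logarithms in the sparse case \cite{DT,DGKPX}. For Gaussian features and noise, Diakonikolas et al.\ \cite{DGKPX} show that the minimax rate in the gross error model is $\sqrt{p/n}+\delta/\sqrt{\log(e+n\delta^2/p)}$. They also give evidence that efficient algorithms cannot improve on order $\delta$. We therefore do not claim minimaxity in $\delta$.

Several of our tools are borrowed. The minimax concave penalty is from \cite{Zhang}, penalizing $\theta/\sigma$ appears in \cite{SBG}, and the tuning $\sqrt{\log(ep/s_0)/n}$ appears in \cite{BLT}. Bounding a support through the optimality conditions is standard; see \cite{BC} for bounded scores. Our converse uses the sign patterns of Hobby and Rice \cite{HR}.

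\textbf{Notations.} Let $X$ be the design matrix and $V_m$ the set of unit vectors in $\R^p$ with at most $m$ nonzero entries. Write $\|g\|_{(m)}=\sup_{v\in V_m}\ip gv$. Put $\ell(m)=m\log(ep/m)$ for $m\le p$, and $\ell(m)=p$ otherwise. Unless stated otherwise, $c,C>0$ depend only on $\rho$ and the parameters $\gamma,\zeta$ below. ``With high probability'' means with probability at least $1-Ce^{-cn}$.

\textbf{Organization.} Sections 2 and 3 treat the low- and high-dimensional regimes. Section 4 computes thresholds, and Section 5 concludes. The proofs are in the Appendix.

\section{M-estimators in the low-dimensional regime}

\begin{assumption}\label{a1}
\begin{description}
\item[(a)] The loss $\rho$ is even and $C^1$, with $\rho(0)=0$ and $\rho(\infty)=1$. For some $T\in(0,\infty]$, the score $\psi=\rho'$ is positive on $(0,T)$, zero on $[T,\infty)$ and $C^1$ on $(-T,T)$, with $\psi'(0)>0$. We set $\psi'=0$ outside $(-T,T)$. Each of $\|\psi\|_\infty$, $\|\psi'\|_\infty$, $\int|\psi'|$ and $\sup_t t\psi(t)$ is at most $L$.
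\item[(b)] The $x_i$ are i.i.d.\ copies of a centered vector $x$ with $\E e^{\ip ux}\le e^{\|u\|_2^2/2}$ for all $u$, and $\E xx^T\succeq\gamma I$ for some $\gamma>0$.
\item[(c)] The number $nb$ is not an integer.
\end{description}
\end{assumption}

Part (a) covers the losses of Welsch, Tukey and Andrews. Part (b) is the design assumption of \cite{ZMSX} after rescaling. Part (c) excludes ties in the definition of $S$.

We call $\theta$ a \emph{stationary point} of $S$ if $S(\theta)=0$, or if $\nabla F_\sigma(\theta)=0$ at $\sigma=S(\theta)>0$. The second case is equivalent to $\nabla S(\theta)=0$. Define
\begin{equation}\label{bstar}
\Phi(q)=\inf_{0\le t<T}\{\rho(t)+q\psi'(t)\},\qquad
b^*=\inf_{\|v\|_2=1}\ \sup_{\nu\ge0}\ \E\,\Phi(\nu\ip xv^2).
\end{equation}
By duality, $b^*$ is the least average loss at which residuals can produce negative curvature in some direction. Fix a margin $\zeta>0$, and put $a=-\inf\psi'>0$ and $\kappa=\min\{1,a\gamma\zeta/8\}$. The following lemma involves only the design.

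\begin{lemma}\label{curv}
Under Assumption \ref{a1}, $b^*$ is at least a positive constant depending only on $\rho$ and $\gamma$. If $b\le b^*-\zeta$ and $\ell(m)\le cn$, then with high probability, for all $v\in V_m$ and all $u\in\R^n$,
\begin{equation}\label{E2}
\avg\rho(u_i)\le b+\frac\zeta4\quad\Longrightarrow\quad\avg\psi'(u_i)\ip{x_i}v^2\ge2\kappa .
\end{equation}
\end{lemma}

\begin{theorem}[Tractability]\label{t1}
Let Assumption \ref{a1} hold and $n\ge Cp$. If $b\le b^*-\zeta$, then with high probability (a) and (b) hold for all $y\in\R^n$ at once.
\begin{description}
\item[(a)] $S$ has exactly one stationary point $\hat\theta$ in $\R^p$, and it is the global minimizer.
\item[(b)] For every $\sigma>0$, the set $\{F_\sigma\le b\}$ is convex, and $F_\sigma$ is $\kappa/\sigma^2$-strongly convex on it. Hence a stationary point of $F_\sigma$ with value at most $b$ is the unique global minimizer of $F_\sigma$.
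\end{description}
If $b>b^*$, fix a unit vector $v$ with $\sup_{\nu\ge0}\E\Phi(\nu\ip xv^2)<b$, and let $c,C$ depend on $\rho$, $b$ and the law of $\ip xv$.
\begin{description}
\item[(c)] With high probability, there is $y\in\R^n$ for which $S$ has two distinct global minimizers.
\end{description}
\end{theorem}

A model for the responses is needed only to discuss accuracy.

\begin{assumption}\label{a2}
We have $y_i=\ip{\theta_0}{x_i}+\epsilon_i$, with $\epsilon_i=\xi_i$ outside a set $O$ of size at most $\delta n$. The variables $\xi_1,\dots,\xi_n$ are i.i.d.\ and independent of $X$. The values $\epsilon_i$ for $i\in O$ are arbitrary. Put $\omega=\delta$ if $O$ is independent of $(X,\xi)$, and $\omega=\delta\sqrt{\log(e/\delta)}$ otherwise.
\end{assumption}

Conditionally on the outlier labels, the gross error model of \cite{ZMSX} is the first case, with $\delta$ the realized fraction of outliers. The second case lets an adversary choose $O$ after seeing the data. We measure the noise level by any $\sigma_*>0$ such that
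\begin{equation}\label{sig}
\delta+\E\rho(\xi_1/\sigma_*)\le b-\zeta .
\end{equation}
Such a number exists for every noise law when $\delta<b-\zeta$. The estimator does not use it.

\begin{theorem}[Robustness]\label{t2}
Let Assumption \ref{a1} hold, $b\le b^*-\zeta$ and $n\ge Cp$.
\begin{description}
\item[(a)] Under Assumption \ref{a2} and \eqref{sig}, for every $t>0$, with probability at least $1-Ce^{-cn}-2e^{-t}$,
\[
\|\hat\theta-\theta_0\|_2\le C\sigma_*\Big(\omega+\sqrt{\frac{p+t}n}\Big).
\]
If $O$ is independent of $(X,\xi)$ and $|\epsilon_i|\ge T\sigma_*$ on $O$, the term $\omega$ can be deleted.
\item[(b)] With high probability, for every $y$, the breakdown point for response contamination is $\lceil bn\rceil/n$. That is, $\hat\theta$ stays bounded when fewer than $bn$ responses are replaced, and can be made unbounded by replacing more than $bn$.
\end{description}
\end{theorem}

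No constant depends on $\|\theta_0\|_2$, and the noise law enters only through $\sigma_*$. The last sentence of (a) shows the benefit of a loss with $T<\infty$: distant outliers add no term to the error.

\section{Penalized M-estimators in the high-dimensional regime}

For $\lambda,\mu\ge0$ let $Q(t)=\int_0^{|t|}(\lambda-\mu u)_+\,du$. This is the $\ell_1$ penalty if $\mu=0$ and the minimax concave penalty if $\mu>0$. Extend \eqref{FS} by setting
\begin{equation}\label{Fpen}
F_\sigma(\theta)=\avg\rho\Big(\frac{y_i-\ip{\theta}{x_i}}{\sigma}\Big)+\sum_{j=1}^pQ\Big(\frac{\theta_j}\sigma\Big),
\end{equation}
with $S$ defined as before. When $\mu>0$, we extend Assumption \ref{a1}(c) to exclude the finitely many values $b=i/n+j\lambda^2/(2\mu)$ with integers $i,j\ge0$.

Let $\partial Q(w)$ be the set of $z\in[-\lambda,\lambda]^p$ with $z_j=Q'(w_j)$ whenever $w_j\ne0$. Put
\[
g_\sigma(\theta)=\avg\psi\Big(\frac{y_i-\ip\theta{x_i}}\sigma\Big)x_i,\qquad
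D_\sigma(\theta)=\operatorname{dist}\big(g_\sigma(\theta),\partial Q(\theta/\sigma)\big).
\]
A point is stationary for $F_\sigma$ if $D_\sigma(\theta)=0$. It is stationary for $S$ if $S(\theta)=0$ or $D_{S(\theta)}(\theta)=0$.

\begin{theorem}\label{t3}
Let Assumption \ref{a1} hold and $0\le\mu\le\kappa$. In (a) and (b), suppose that $b\le b^*-\zeta$ and that, for an integer $1\le s_0\le p$,
\begin{equation}\label{lam}
C\sqrt{\log(ep/s_0)/n}\le\lambda\le1/\sqrt{s_0}.
\end{equation}
\begin{description}
\item[(a)] With high probability, for every $y\in\R^n$, the function $S$ has exactly one stationary point $\hat\theta$ in $\R^p$. It is the global minimizer, and $\|\hat\theta\|_0\le C/\lambda^2$. Moreover, for every $\sigma>0$, a stationary point of $F_\sigma$ with value at most $b$ is the unique global minimizer of $F_\sigma$.
\item[(b)] Suppose also that Assumption \ref{a2} and \eqref{sig} hold, $\|\theta_0\|_0\le s_0$, and $\sum_jQ(\theta_{0j}/\sigma_*)\le\zeta/4$. Then, with probability at least $1-Ce^{-cn}-2e^{-t}$,
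\[
\|\hat\theta-\theta_0\|_2\le C\sigma_*\big(\omega+\lambda\sqrt{s_0}+\sqrt{t/n}\big).
\]
The term $\omega$ can be deleted in the case described in Theorem \ref{t2}(a).
\item[(c)] Let $b>b^*$, with $v$ and the dependence of constants as in Theorem \ref{t1}(c). If $C\sqrt{\log(ep)/n}\le\lambda\le c/\|v\|_1$, then with high probability there is $y$ for which $S$ has a stationary point that is not a global minimizer.
\end{description}
\end{theorem}

For $\mu=\kappa$, the condition on $Q$ in (b) holds for every $s_0$-sparse $\theta_0$, however large, once $s_0\lambda^2\le\kappa\zeta/2$. With the smallest $\lambda$ in \eqref{lam}, a sample of size $n\gtrsim s_0\log(ep/s_0)$ therefore suffices, and the sampling error has the minimax order $\sqrt{s_0\log(ep/s_0)/n}$ \cite{BLT}. For $\mu=0$, the condition reads $\lambda\|\theta_0\|_1\le\zeta\sigma_*/4$.

To compute $\hat\theta$, fix a tolerance $\tau$, any starting point $\theta^1$, and $\beta=1+L\|X\|_{op}^2/n$. In round $j$, set $\sigma_j=S(\theta^j)$, and stop if it is zero. Otherwise, run proximal gradient descent on $F_{\sigma_j}$ from $\theta^j$, in the variable $w=\theta/\sigma_j$, with step $1/\beta$ and nonsmooth part $\lambda\|w\|_1$. Let $\theta^{j+1}$ be the first iterate with $D_{\sigma_j}\le\tau$.

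\begin{corollary}\label{alg}
In the setting of Theorem \ref{t2}(a) or Theorem \ref{t3}(b), the following holds with high probability. For every $\theta^1$ and $0<\tau\le c$, the method reaches a point within $C\tau\sigma_*$ of $\hat\theta$ in at most $C\beta\tau^{-2}\log\{2+S(\theta^1)/(\tau\sigma_*)\}$ proximal steps.
\end{corollary}

We now return to \eqref{orig}, under the conditions on the loss and noise used in \cite{ZMSX}. Here $\rho$ may be unbounded. Stationary points are those satisfying the first-order conditions, including points on the boundary of the ball.

\begin{theorem}\label{t4}
Let Assumptions \ref{a1}(b) and \ref{a2} hold, with $\|\theta_0\|_2\le r/3$. Let $\psi$ be odd and twice differentiable, with $|\psi|,|\psi'|,|\psi''|\le L$. Let $\xi_1$ be symmetric, and suppose $h(z)=\E\psi(z+\xi_1)$ satisfies $h'(0)>0$ and $h(z)>0$ for $z>0$. There are $c,C$, depending only on $L,h,\gamma,r$, such that for $\delta\le c$ each statement below holds with probability at least $1-Ce^{-cn}-2e^{-t}$.
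\begin{description}
\item[(a)] If $\lambda=0$ and $n\ge Cp$, then \eqref{orig} has exactly one stationary point. Its distance from $\theta_0$ is at most $C(\omega+\sqrt{(p+t)/n})$.
\item[(b)] If $\|\theta_0\|_0\le s_0$ and $C\sqrt{\log(ep/s_0)/n}\le\lambda\le c/\sqrt{s_0}$, then \eqref{orig} has exactly one stationary point. Its distance from $\theta_0$ is at most $C(\omega+\lambda\sqrt{s_0}+\sqrt{t/n})$.
\end{description}
\end{theorem}

\section{Examples}

In this section the features are Gaussian. Then $b^*=\sup_{\nu\ge0}\E\Phi(\nu Z^2)$ with $Z\sim N(0,1)$, whatever the dimension and covariance. In Theorems \ref{t1}(c) and \ref{t3}(c), $v$ can be a coordinate vector. Let $G_d$ be the distribution function of $\chi_d^2$.

\subsection{M-estimators via Andrews' and Welsch's losses}

\begin{corollary}\label{ex}
For Andrews' loss $\rho(t)=\sin^2(\min\{|t|,\pi/2\})$,
\[
b^*=1-G_1(G_3^{-1}(1/2))\approx0.124 .
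\]
For Welsch's loss $\rho(t)=1-e^{-t^2/2}$,
\[
b^*\ge\tfrac12\{1-G_1(G_3^{-1}(1/3))\}\approx0.105 .
\]
\end{corollary}

With an estimated scale, Welsch's loss can thus tolerate ten percent of outliers while keeping a single stationary point in $\R^p$.

\subsection{M-estimator via the optimal loss}

\begin{theorem}\label{t5}
For Gaussian features, every loss satisfying Assumption \ref{a1}(a) has
\[
b^*\le\frac12-\frac1\pi .
\]
Equality holds for the even loss that solves
\[
\rho''=\frac12+\frac1\pi-G_1(G_3^{-1}(\rho)),\qquad\rho(0)=\rho'(0)=0,
\]
until it reaches $1$, and is constant afterwards. This loss satisfies Assumption \ref{a1}(a) with $T<\infty$.
\end{theorem}

By Theorems \ref{t1} and \ref{t2}(b), $1/2-1/\pi$ is the supremum of the response breakdown points of those S-estimators in our class that are unique for every $y$ when $n/p$ is large.

\section{Conclusions}

Once the scale is estimated, uniqueness of the stationary point becomes a property of the loss and the design. It holds for all responses below the level $b^*$, in both dimensional regimes. Sharpness refers to uniqueness over all response vectors; a particular noise law may permit a larger $b$. We have considered contamination of the responses only, and have not optimized the constants in the sample sizes.

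\section{Appendix}

We treat both regimes together, with $\lambda=\mu=0$ in Section 2.

\subsection*{Estimates for the design}

Taking a $\tau$-net on each support gives a net of $V_m$ with at most $\exp\{\ell(m)(1+\log(1+2/\tau))\}$ points. For $\tau=1/2$ this is at most $e^{3\ell(m)}$, and the supremum of a seminorm over $V_m$ is at most twice its maximum over the net. For a unit vector $v$, the variable $Z=\ip xv$ satisfies $\E Z^2\le1$, $\E Z^4\le16$ and $\E e^{Z^2/4}\le\sqrt2$. Chernoff's bound on the net shows that, for a fixed index set $I$, with probability at least $1-e^{-t}$,
\begin{equation}\label{sub}
\sup_{v\in V_m}\sum_{i\in I}\ip{x_i}v^2\le48(|I|+\ell(m)+t).
\end{equation}
In particular, if $\ell(m)\le n$, then with probability at least $1-e^{-n}$,
\begin{equation}\label{E1}
\sup_{v\in V_m}\avg\ip{x_i}v^2\le\Lambda:=144 .
\end{equation}

\textbf{Proof of Lemma \ref{curv}.}
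The score is positive on $(0,T)$ and tends to $0$ at $T$. Hence $\psi'<0$ at points arbitrarily close to $T$, and $a>0$. The function $\Phi$ is $L$-Lipschitz, with $\Phi(0)=0$ and $\Phi(q)\le1-aq$. Since $\Phi\le1$,
\begin{equation}\label{dual}
\rho(t)+q\psi'(t)\ge\Phi(q)\qquad\text{for all }t\in\R,\ q\ge0 .
\end{equation}
Choose $t_0\in(0,T)$ with $\psi'\ge a_0:=\psi'(0)/2$ on $[0,t_0]$. With $a_1=(L+a_0)^2/(4\rho(t_0))$,
\[
\Phi(q)\ge\min\{a_0q,\ \rho(t_0)-Lq\}\ge a_0q-a_1q^2 .
\]
Thus $b^*\ge\sup_\nu(a_0\gamma\nu-16a_1\nu^2)>0$.

For each unit $v$, the supremum in \eqref{bstar} is attained at some $\nu_v$. The bound $\Phi(q)\le1-aq$ gives $0<\nu_v\le\bar\nu:=1/(a\gamma)$. Take a net of $V_m$ with mesh $\tau=\zeta/(8L\bar\nu\Lambda)$. Since $|\Phi(\nu_vz^2)|\le L\bar\nu z^2$, Bernstein's inequality and a union bound show that, with high probability, every net point $v'$ satisfies
\[
\avg\Phi(\nu_{v'}\ip{x_i}{v'}^2)\ge b^*-\zeta/4 .
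\]
Given $v\in V_m$, choose $v'$ within $\tau$ in the net of the same support. By \eqref{E1} and Cauchy--Schwarz, replacing $\ip{x_i}{v'}$ by $\ip{x_i}v$ changes the average by at most $2L\bar\nu\Lambda\tau=\zeta/4$. Now \eqref{dual} gives, for every $u$,
\[
\avg\rho(u_i)+\nu_{v'}\avg\psi'(u_i)\ip{x_i}v^2\ge b+\zeta/2 .
\]
This proves \eqref{E2}, because $\zeta/(4\bar\nu)\ge2\kappa$.\qed

\medskip
Set $k=p$ if $\lambda=0$. Otherwise set $k=\lceil K/\lambda^2\rceil$, where $K=4+4(L\sqrt\Lambda+1)^2$. Under \eqref{lam}, we have $k\ge s_0$ and $\ell(3k)\le3k\log(ep/s_0)\le6Kn/C^2$. So in both regimes $\ell(3k)/n$ can be made smaller than any given constant by enlarging $C$. Let $\mathcal E$ be the event that \eqref{E2} and \eqref{E1} hold with $m=2k$. It has high probability when $b\le b^*-\zeta$.

\subsection*{The landscape}

The first lemma holds for any design and any level $b$ allowed by Assumption \ref{a1}(c).

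\begin{lemma}\label{scale}
For $\sigma>0$, the differences $S(\theta)-\sigma$ and $F_\sigma(\theta)-b$ have the same sign. The function $S$ is continuous in $(y,\theta)$, and its local minimizers are stationary. If $S$ has at most one global minimizer for each $y$, then $S$ is coercive and has a minimizer $\hat\theta(y)$. This minimizer is continuous in $y$, and $\hat\theta(ty)=t\hat\theta(y)$ for $t\in\R$.
\end{lemma}

\begin{proof}
With $u_i=(y_i-\ip\theta{x_i})/\sigma$ and $w=\theta/\sigma$,
\begin{equation}\label{dsig}
-\sigma\,\partial_\sigma F_\sigma(\theta)=\avg u_i\psi(u_i)+\sum_j|w_j|(\lambda-\mu|w_j|)_+\ge0 .
\end{equation}
If this vanishes, each $\rho(u_i)$ is $0$ or $1$, and each $Q(w_j)$ is $0$ or, when $\mu>0$, $\lambda^2/(2\mu)$. Then $F_\sigma(\theta)\ne b$. So $F_\sigma(\theta)$ decreases strictly through the level $b$ if it meets it, and it tends to $0$ as $\sigma\to\infty$. This proves the sign statement. Consequently $\{S<\sigma\}$ and $\{S>\sigma\}$ are open, and $S$ is continuous.

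If $\sigma=S(\theta)>0$ and $D_\sigma(\theta)>0$, then $F_\sigma$ has a descent direction at $\theta$, along which $S<\sigma$. Hence local minimizers are stationary.

Multiplying $(y,\theta)$ by $t$ multiplies $S$ by $|t|$. For $y=0$, uniqueness implies $S>0$ on the unit sphere. By continuity and homogeneity, there is $c'>0$ with $S(\theta)\ge c'\|\theta\|_2$ whenever $\|y\|_2\le c'\|\theta\|_2$. Minimizers therefore exist and are locally bounded in $y$. Limits of minimizers are minimizers, so uniqueness gives continuity. It also gives $\hat\theta(ty)=t\hat\theta(y)$.
\end{proof}

\begin{lemma}\label{sparse}
On $\mathcal E$, a vector $\theta$ is $k$-sparse if $S(\theta)=0$, or if $F_\sigma(\theta)\le b$ and $D_\sigma(\theta)\le1$ for some $\sigma>0$.
\end{lemma}

\begin{proof}
We may assume $\lambda>0$. If $S(\theta)=0$, let $\sigma\to0$ in $F_\sigma(\theta)<b$. This gives $\|\theta\|_0\le2\mu/\lambda^2\le k$.

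In the other case put $w=\theta/\sigma$. Each coordinate with $\mu|w_j|>\lambda/2$ has $Q(w_j)\ge3\lambda^2/(8\mu)$, so there are at most $3/\lambda^2$ of them. On the rest of the support, $|Q'(w_j)|\ge\lambda/2$. For any set $J$ of at most $k$ such coordinates, \eqref{E1} gives
\[
\tfrac\lambda2\sqrt{|J|}\le\|g_\sigma(\theta)\|_{(k)}+1\le L\sqrt\Lambda+1 .
\]
Thus $|J|\le(K-4)/\lambda^2<k$. No such set has size $k$, so the bound applies to the whole remaining support. Adding the two counts gives the claim.
\end{proof}

\begin{lemma}\label{seg}
On $\mathcal E$, let $\theta,\theta'$ be $k$-sparse with $F_\sigma(\theta),F_\sigma(\theta')\le b$. Then $F_\sigma\le b$ on the segment between them, and $F_\sigma$ is $\kappa/\sigma^2$-strongly convex there. In particular, with $w=(\theta'-\theta)/\sigma$,
\begin{equation}\label{key}
F_\sigma(\theta')\ge F_\sigma(\theta)-D_\sigma(\theta)\|w\|_2+\tfrac\kappa2\|w\|_2^2 .
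\end{equation}
\end{lemma}

\begin{proof}
For $s>0$, let $M(s)$ be the maximum of $F_s$ on the segment. Suppose $M(s)\le b+\zeta/4$. Parametrize the segment by length. The loss term has a Lipschitz derivative, and since $Q\ge0$, \eqref{E2} shows that its second derivative is at least $2\kappa/s^2$ outside a finite set. Also, $Q(t)+\mu t^2/2$ is convex and $\mu\le\kappa$. So $F_s$ is $\kappa/s^2$-strongly convex on the segment.

It remains to show $M(\sigma)\le b$. The function $M$ is continuous and tends to $0$ at infinity. If $M(\sigma)>b$, there is $s\ge\sigma$ with $b<M(s)\le b+\zeta/4$. Then $F_s$ is convex on the segment, and $M(s)=\max\{F_s(\theta),F_s(\theta')\}\le b$ by \eqref{dsig}. This is a contradiction.

Finally, the directional derivative of $F_\sigma$ at $\theta$ along $\theta'-\theta$ is $\max_{z\in\partial Q(\theta/\sigma)}\ip{z-g_\sigma(\theta)}w\ge-D_\sigma(\theta)\|w\|_2$. This gives \eqref{key}.
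\end{proof}

\textbf{Proof of Theorem \ref{t1}(a,b) and Theorem \ref{t3}(a).}
Work on $\mathcal E$ and fix any $y$. Let $\theta,\theta'$ be stationary for $S$, with $S(\theta)\ge S(\theta')$. Both are $k$-sparse by Lemma \ref{sparse}. If $\sigma=S(\theta)>0$, then $F_\sigma(\theta')\le b=F_\sigma(\theta)$ and $D_\sigma(\theta)=0$, so \eqref{key} forces $\theta'=\theta$. If $S(\theta)=0$, Lemma \ref{seg} applies at every $\sigma$ and gives
\[
0\le F_\sigma\big(\tfrac{\theta+\theta'}2\big)\le b-\frac{\kappa\|\theta-\theta'\|_2^2}{8\sigma^2}.
\]
Letting $\sigma\to0$ again gives $\theta'=\theta$. By Lemma \ref{scale}, a global minimizer exists and is the only stationary point.

For $k=p$, Lemma \ref{seg} gives Theorem \ref{t1}(b). In the penalized case, let $\theta$ be stationary for $F_\sigma$ with $F_\sigma(\theta)\le b$. The set $\{F_\sigma\le b\}=\{S\le\sigma\}$ is compact, so $F_\sigma$ attains its global minimum. Any minimizer $\theta'$ is stationary. Both points are $k$-sparse, and \eqref{key} gives $\theta'=\theta$.\qed

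\medskip
\textbf{Proof of Theorem \ref{t1}(c) and Theorem \ref{t3}(c).}
Write $Z=\ip xv$ and $Z_i=\ip{x_i}v$.

\emph{Step 1: residuals with negative curvature.} Consider random variables $W$ taking finitely many values in $[0,T)$, with any conditional law given $Z$. The pairs $(\E\rho(W),\E\psi'(W)Z^2)$ form a convex set. Fix $t_1<T$ with $\rho(t_1)>b$ and $\psi'(t_1)<0$.

We claim that the set meets $(-\infty,b)\times(-\infty,0)$. Otherwise, separation gives $\nu_0,\nu_1\ge0$, not both zero, with
\[
\nu_0\E\rho(W)+\nu_1\E\psi'(W)Z^2\ge\nu_0b\qquad\text{for all }W.
\]
The choice $W=t_1$ rules out $\nu_0=0$, so we may take $\nu_0=1$. Let $W$ minimize $\rho(t)+\nu_1Z^2\psi'(t)$ over a finite set, and let these sets increase to a dense subset of $[0,T)$. Dominated convergence gives $\E\Phi(\nu_1Z^2)\ge b$, contrary to the choice of $v$. This proves the claim. Mixing with the constant $t_1$ then yields $W$ with
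\[
\E\rho(W)=b,\qquad\E\psi'(W)Z^2<0 .
\]

\emph{Step 2: passing to the sample.} Let $\Gamma(w,z)=\sup\{\psi'(w/\sigma+tz):|\sigma-1|\le\tau,\ |t|\le\tau\}$. By dominated convergence, $\E\Gamma(W,Z)Z^2<0$ for a small fixed $\tau\in(0,1)$. Since $W\in(0,T)$ with positive probability, $\E\rho(W/(1-\tau))>b>\E\rho(W/(1+\tau))$.

Draw $W_i$ given $Z_i$ independently. By Bernstein's inequality, there are constants $\eta,B>0$ such that, with high probability,
\begin{gather*}
\avg\rho\Big(\frac{W_i}{1-\tau}\Big)>b+\eta,\qquad\avg\rho\Big(\frac{W_i}{1+\tau}\Big)<b-\eta,\\
\avg\Gamma(W_i,Z_i)Z_i^2\le-\eta,\qquad\avg(Z_i^2-B)_+\le\frac\eta{8L}.
\end{gather*}
Fix such $X$ and $W_i$. Suppose $|y_i|=W_i$ outside a set $I$ with $|I|/n\le\min\{\eta,\eta/(8LB)\}$. Then $\sigma=S(0)$ lies in $(1-\tau,1+\tau)$, and $n^{-1}\sum_{i\in I}Z_i^2\le\eta/(4L)$. Taylor's formula with integral remainder gives
\begin{equation}\label{neg}
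F_\sigma(\tau\sigma v)+F_\sigma(-\tau\sigma v)-2b\le\tau^2\Big(-\eta+\frac{2L}n\sum_{i\in I}Z_i^2\Big)+2\tau\lambda\|v\|_1<0,
\end{equation}
provided $\lambda\|v\|_1<\tau\eta/4$. For every such $y$, the point $0$ is not a global minimizer of $S$.

\emph{Step 3: the case $\lambda=0$.} For a unit vector $z\in\R^{p+1}$, split $[0,n]$ into consecutive intervals $I_0,\dots,I_p$ of lengths $nz_0^2,\dots,nz_p^2$. Define
\[
y_i(z)=W_i\sum_{j=0}^p\operatorname{sign}(z_j)\,\big|I_j\cap[i-1,i]\big| .
\]
The map $z\mapsto y(z)$ is continuous and odd, and $|y_i(z)|=W_i$ for all but at most $p$ indices. So Step 2 applies when $n\ge Cp$. Suppose $S$ had at most one global minimizer for each $y$. By Lemma \ref{scale}, $z\mapsto\hat\theta(y(z))$ would be a continuous odd map from the unit sphere of $\R^{p+1}$ to $\R^p$. By the Borsuk--Ulam theorem, every such map has a zero. This contradicts \eqref{neg}.

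\emph{Step 4: the penalized case.} Take $y_i=\pm W_i$ with independent fair signs. The scale $\sigma=S(0)$ does not depend on the signs. Given \eqref{E1} with $m=1$, Hoeffding's inequality bounds the probability over the signs that $\|g_\sigma(0)\|_\infty>\lambda$ by $2p\exp\{-n\lambda^2/(2L^2\Lambda)\}<1$. Hence $0$ is stationary for some choice of signs. By \eqref{neg}, it is not a global minimizer.\qed

\subsection*{Estimation error and computation}

Let $e_t=\omega+\sqrt{(p+t)/n}$ if $\lambda=0$, and $e_t=\omega+\lambda\sqrt{s_0}+\sqrt{t/n}$ otherwise.

\begin{lemma}\label{score}
Let Assumptions \ref{a1} and \ref{a2} hold. If $\lambda>0$, assume also \eqref{lam} and $\|\theta_0\|_0\le s_0$. With probability at least $1-2e^{-t}$, we have $D_\sigma(\theta_0)\le Ce_t$ for all $\sigma>0$. If $O$ is independent of $(X,\xi)$ and $|\epsilon_i|\ge T\sigma_*$ on $O$, then $\omega$ can be deleted for $\sigma\le\sigma_*$. For the single scale $\sigma=1$, the only property of $\psi$ needed for the first bound is $|\psi|\le L$.
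\end{lemma}

\begin{proof}
Fix $m$, and write
\[
ng_\sigma(\theta_0)=\sum_{i=1}^n\psi(\xi_i/\sigma)x_i+\sum_{i\in O}\alpha_ix_i,\qquad|\alpha_i|\le2L .
\]
Condition on $\xi$. Order the indices by increasing $\xi_i$, and let $M_j$ be the partial sums of the $x_i$ in this order. Since $\psi(u)=-\int\psi'(s)\mathbf 1\{u\le s\}\,ds$, the first sum has $\|\cdot\|_{(m)}$-norm at most $L\max_j\|M_j\|_{(m)}$, for every $\sigma$. Doob's inequality for the exponential submartingale gives $\PP(\max_j\ip{M_j}v>\sqrt{2nu})\le e^{-u}$ for each unit $v$. Using the $1/2$-net, we obtain $\max_j\|M_j\|_{(m)}\le2\sqrt{2n(3\ell(m)+t)}$ with probability at least $1-e^{-t}$. At a single scale, the first sum is conditionally sub-Gaussian with variance proxy $nL^2$, which gives the same bound directly.

For the second sum use Cauchy--Schwarz and \eqref{sub}. If $O$ is independent of $(X,\xi)$, condition on it. Otherwise take a union bound over the at most $(e/\delta)^{\delta n}$ possible sets. Altogether, with probability at least $1-2e^{-t}$,
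\begin{equation}\label{gm}
\sup_{\sigma>0}\|g_\sigma(\theta_0)\|_{(m)}\le C_1\big(\omega_t+\sqrt{\ell(m)/n}\big),\qquad\omega_t=\omega+\sqrt{t/n},
\end{equation}
where $C_1$ depends only on $L$. For distant outliers and $\sigma\le\sigma_*$, we have $ng_\sigma(\theta_0)=\sum_{i\notin O}\psi(\xi_i/\sigma)x_i$. The first argument, conditional also on $O$, then gives \eqref{gm} for these scales with $\omega=0$.

If $\lambda=0$, take $m=p$. Otherwise take $m=s_0+\lfloor(2C_1\omega_t/\lambda)^2\rfloor$. Since $\ell(m)\le m\log(ep/s_0)$, \eqref{lam} and \eqref{gm} give $\|g\|_{(m)}\le\lambda\sqrt m$ for $g=g_\sigma(\theta_0)$. So all entries of $g$ outside its $m$ largest have magnitude at most $\lambda$, and $g$ is within $\lambda\sqrt m$ of the cube $[-\lambda,\lambda]^p$. Every point of the cube is within $2\lambda\sqrt{s_0}$ of $\partial Q(\theta_0/\sigma)$. Hence $D_\sigma(\theta_0)\le3\lambda\sqrt m\le Ce_t$.
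\end{proof}

\textbf{Proof of Theorem \ref{t2} and Theorem \ref{t3}(b).}
On $\mathcal E$, let $\theta$ be $k$-sparse and $\sigma=S(\theta)$. If $\sigma=0$, then $\hat\theta=\theta$. Otherwise $F_\sigma(\hat\theta)\le b=F_\sigma(\theta)$, and \eqref{key} gives
\begin{equation}\label{err}
\|\hat\theta-\theta\|_2\le2\sigma D_\sigma(\theta)/\kappa .
\end{equation}
By Hoeffding's inequality, \eqref{sig} and the condition on $Q$, with high probability
\begin{equation}\label{gap}
F_{\sigma_*}(\theta_0)\le\delta+\E\rho(\xi_1/\sigma_*)+\zeta/4+\zeta/4\le b-\zeta/2 .
\end{equation}
Thus $S(\theta_0)\le\sigma_*$. Both error bounds follow from \eqref{err} at $\theta=\theta_0$ and Lemma \ref{score}.

For Theorem \ref{t2}(b), first replace fewer than $bn$ responses. Then $F_\sigma(0)<b$ for some $\sigma$ that does not depend on the replacements. Since $\|g_s(0)\|_2\le L\sqrt\Lambda$ for all $s$, \eqref{err} at $\theta=0$ bounds $\hat\theta$.

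Conversely, take a set $O$ with $|O|>bn$ that contains an index with $x_{i1}\ne0$. Such an index exists by \eqref{E2}. Let $o_i=\pm1$ on $O$, with $o_ix_{i1}\ge0$, and let $o_i=0$ elsewhere. For the response $o$, the scale $\sigma=S(0)$ solves $\rho(1/\sigma)=bn/|O|\in(0,1)$. So $\psi(1/\sigma)>0$, the first entry of $g_\sigma(0)$ is positive, and $\hat\theta(o)\ne0$. By Lemma \ref{scale}, $\hat\theta(y+No)=N\hat\theta(o+y/N)$ diverges as $N\to\infty$.\qed

\medskip
\textbf{Proof of Corollary \ref{alg}.}
Work on $\mathcal E$ and \eqref{gap}. If $\sigma_j=0$, then $\theta^j=\hat\theta$. Otherwise put $d_j=b-F_{\sigma_j}(\theta^{j+1})\in[0,1]$.

The smooth part of the objective has a $\beta$-Lipschitz gradient in $w$. So a step $w\to w^+$ lowers the objective by at least $\frac\beta2\|w^+-w\|_2^2$, and the new point has $D_{\sigma_j}\le2\beta\|w^+-w\|_2$. Round $j$ therefore takes at most $1+8\beta d_j/\tau^2$ steps. By Lemma \ref{sparse}, $\theta^{j+1}$ is $k$-sparse, and \eqref{key} with $(\theta,\theta')=(\theta^{j+1},\hat\theta)$ gives
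\[
\|\theta^{j+1}-\hat\theta\|_2\le C\sigma_j(\tau+\sqrt{d_j}).
\]
If $\sigma_j\ge\sigma_*$, then \eqref{gap} and \eqref{key} with $\theta'=\theta_0$ give $d_j\ge\zeta/2-\tau^2/(2\kappa)>\tau^2$. Hence the required accuracy is reached in the first round $J$ with $d_J\le\tau^2$ or $\sigma_J\le\tau\sigma_*$.

Where $F_\sigma\le b$, the expression in \eqref{dsig} is at most $L+\sum_jQ(w_j)\le L+1$. So $d_j\le(L+1)\log(\sigma_j/\sigma_{j+1})$, and
\[
\sum_{j<J}d_j\le1+(L+1)\log\{1+\sigma_1/(\tau\sigma_*)\}.
\]
Each round $j<J$ takes at most $9\beta d_j/\tau^2$ steps, and round $J$ takes at most $9\beta/\tau^2$. Summing proves the claim.\qed

\medskip
\textbf{Proof of Theorem \ref{t4}.}
Put $g=g_1$ and $\mu=0$, and assume \eqref{E1} with $m=3k$. A minimizer exists by compactness. A point $\theta$ is stationary when $g(\theta)$ is a subgradient at $\theta$ of the convex function equal to $\lambda\|\cdot\|_1$ on the ball and $+\infty$ outside. That is, $g(\theta)=\lambda z+\nu\theta$ with $z\in\partial\|\theta\|_1$ and $\nu\ge0$, where $\nu=0$ in the interior. Thus $|g(\theta)_j|\ge\lambda$ on the support of $\theta$. Since $\|g(\theta)\|_{(k)}\le L\sqrt\Lambda$, every stationary point is $k$-sparse.

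\emph{Step 1: uniform approximation of the Hessian.} Define
\[
H_n(\Delta,v)=\avg\psi'(\epsilon_i-\ip{x_i}\Delta)\ip{x_i}v^2,\qquad H(\Delta,v)=\E\,h'(\ip x\Delta)\ip xv^2 .
\]
Fix $\eta>0$. We claim that, if $\delta$ and $\ell(3k)/n$ are small enough, then with high probability $|H_n-H|\le\eta$ for all $v\in V_{3k}$ and all $3k$-sparse $\Delta$ with $\|\Delta\|_2\le2r$.

Fix $\alpha\in(0,1)$, and suppose $\delta\le\alpha$ and $\ell(3k)\le\alpha n$. By \eqref{sub} and a union bound, with probability at least $1-e^{-\alpha n}$,
\[
\frac1n\sum_{i\in I}\ip{x_i}v^2\le192\,\alpha\log(e/\alpha)\qquad\text{for all }|I|\le\alpha n,\ v\in V_{3k}.
\]
For each $v$, at most $\alpha n$ indices have $\ip{x_i}v^2>B:=\Lambda/\alpha$. So replacing $\epsilon_i$ by $\xi_i$, and $\ip{x_i}v^2$ by $\min\{\ip{x_i}v^2,B\}$, changes $H_n$ by at most $576L\alpha\log(e/\alpha)$. Since $h'$ is even, the mean of the modified average differs from $H$ by at most $16L/B$. Choose $\alpha$ so that both errors are at most $\eta/4$.

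The modified summands are independent and bounded by $LB$. By \eqref{E1} and Cauchy--Schwarz, their average is Lipschitz in $(\Delta,v)$ on each pair of supports, with a constant depending only on $L$ and $B$. The same is true of its mean. A net of sufficiently small constant mesh has $e^{C\ell(3k)}$ points. Hoeffding's inequality on this net proves the claim.

\emph{Step 2: localization.} Let $A=\sqrt{32/\gamma}$. For unit $v$ and $Z=\ip xv$, we have $\E Z^2\mathbf 1\{|Z|\le A\}\ge\gamma-16/A^2=\gamma/2$. Since $h$ is odd, it follows that for $\|\Delta\|_2\le2r$,
\[
\E\,h(\ip x\Delta)\ip x\Delta\ge c_1\|\Delta\|_2^2,\qquad c_1=\frac\gamma2\inf_{0<z\le2rA}\frac{h(z)}z>0 .
\]
Take $\eta=\min\{c_1/2,\,h'(0)\gamma/4\}$. Let $\theta\ne\theta_0$ be stationary, and put $\Delta=\theta-\theta_0$. Step 1 gives
\[
\ip{g(\theta_0)-g(\theta)}\Delta=\|\Delta\|_2^2\int_0^1H_n\big(s\Delta,\Delta/\|\Delta\|_2\big)\,ds\ge\frac{c_1}2\|\Delta\|_2^2 .
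\]
By monotonicity of subgradients, $\ip{g(\theta)}\Delta\ge\ip{z_0}\Delta$ for all $z_0\in\partial Q(\theta_0)$. So the left side is at most $D_1(\theta_0)\|\Delta\|_2$, and $\|\Delta\|_2\le2D_1(\theta_0)/c_1$. Lemma \ref{score} now gives both error bounds.

\emph{Step 3: uniqueness.} Apply these bounds also with $t=c'n$ for a small constant $c'$. With high probability, all stationary points then lie within $r_1=h'(0)\gamma/(8L)$ of $\theta_0$. For $\|\Delta\|_2\le r_1$,
\[
H(\Delta,v)\ge h'(0)\gamma-4L\|\Delta\|_2\ge2\eta .
\]
On the segment between two stationary points $\theta\ne\theta'$, the difference from $\theta_0$ is $3k$-sparse. So $H_n\ge\eta$ along it, and $\ip{g(\theta')-g(\theta)}{\theta'-\theta}<0$. This contradicts monotonicity of subgradients.\qed

\subsection*{Gaussian thresholds}

We use the identity $G_3'(q)=qG_1'(q)$, or equivalently $\E Z^2f(Z^2)=\E f(\chi_3^2)$. The loss maps $[0,T)$ bijectively onto $[0,1)$. Write $\psi'=\phi(\rho)$ there, so that $\Phi(q)=\inf_{0\le u<1}\{u+q\phi(u)\}$.

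\medskip
\textbf{Proof of Corollary \ref{ex}.}
For $s>0$, define $m$ by $G_3(m)=s/(1+s)$. Then
\[
\E\min\{\nu Z^2,\,s(1-\nu Z^2)\}\le\E\big[\nu Z^2\mathbf 1\{Z^2\le m\}+s(1-\nu Z^2)\mathbf 1\{Z^2>m\}\big]=s(1-G_1(m)),
\]
with equality at $\nu=s/((1+s)m)$. For Andrews' loss, $\phi(u)=2(1-2u)$ and $\Phi(q)=\min\{2q,1-2q\}$, so we take $s=1$. For Welsch's loss,
\[
\phi(u)=(1-u)(1+2\log(1-u))\ge\max\{1-3u,\,-1/2\},
\]
because $(1-u)\log(1-u)\ge-u$ and $\min\phi=-2e^{-3/2}$. Hence $\Phi(q)\ge\min\{q,(1-q)/2\}$, and we take $s=1/2$.\qed

\medskip
\textbf{Proof of Theorem \ref{t5}.}
Every admissible loss satisfies $\int_0^1\phi=\int_0^T\psi'\psi=0$. Put $U=G_3(Z^2)$. Then $\E Z^2\phi(U)=\int_0^1\phi=0$. So for every $\nu\ge0$,
\[
\E\Phi(\nu Z^2)\le\E U+\nu\,\E Z^2\phi(U)=\PP(\chi_3^2\le\chi_1^2)=\frac4\pi\int_{\pi/4}^{\pi/2}\cos^2\varphi\,d\varphi=\frac12-\frac1\pi .
\]
Here the two chi-square variables are independent, and we wrote the $\mathrm{Beta}(1/2,3/2)$ variable $\chi_1^2/(\chi_1^2+\chi_3^2)$ as $\sin^2\varphi$.

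For attainment, let $\phi_*(u)=\frac12+\frac1\pi-G_1(G_3^{-1}(u))$. This function is continuous and decreasing on $[0,1]$, with $\phi_*(0)>0>\phi_*(1)$. The computation above gives $\int_0^1\phi_*=0$. Therefore $\Psi(u)=(2\int_0^u\phi_*)^{1/2}$ is positive on $(0,1)$, of order $\sqrt u$ near $0$, and of order $\sqrt{1-u}$ near $1$.

The map $u\mapsto\int_0^u ds/\Psi(s)$ is thus a bijection from $[0,1]$ onto $[0,T]$ for a finite $T$. Let $\rho$ be its inverse, extended by $1$ beyond $T$ and then evenly. On $[0,T)$ we have $\psi=\Psi(\rho)$ and $\psi'=\phi_*(\rho)$, and Assumption \ref{a1}(a) holds.

Finally, $\phi_*'(u)=-1/G_3^{-1}(u)$, so $u+q\phi_*(u)$ is minimized at $u=G_3(q)$. Taking $\nu=1$ gives $\E\Phi(Z^2)=\E U+\E Z^2\phi_*(U)=\frac12-\frac1\pi$.\qed

\begin{thebibliography}{99}\small
\bibitem{BLT} P. Bellec, G. Lecu\'e and A. Tsybakov (2018). Slope meets Lasso: improved oracle bounds and optimality. \emph{Ann. Statist.} 46.
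\bibitem{BC} A. Belloni and V. Chernozhukov (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. \emph{Ann. Statist.} 39.
\bibitem{Copas} J. B. Copas (1975). On the unimodality of the likelihood for the Cauchy distribution. \emph{Biometrika} 62.
\bibitem{DT} A. Dalalyan and P. Thompson (2019). Outlier-robust estimation of a sparse linear model using $\ell_1$-penalized Huber's M-estimator. \emph{NeurIPS} 32.
\bibitem{DGKPX} I. Diakonikolas, C. Gao, D. Kane, A. Pensia and D. Xie (2026). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.
\bibitem{HNS} I. Hammouda, M. Ndaoud and A.-K. Seghouane (2025). Robust regression under adversarial contamination: theory and algorithms for the Welsch estimator. arXiv:2412.19183.
\bibitem{HR} C. Hobby and J. Rice (1965). A moment problem in $L_1$ approximation. \emph{Proc. Amer. Math. Soc.} 16.
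\bibitem{Loh} P.-L. Loh (2017). Statistical consistency and asymptotic normality for high-dimensional robust M-estimators. \emph{Ann. Statist.} 45.
\bibitem{MBM} S. Mei, Y. Bai and A. Montanari (2018). The landscape of empirical risk for nonconvex losses. \emph{Ann. Statist.} 46.
\bibitem{MS} A. Montanari and B. Saeed (2026). Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969.
\bibitem{RY} P. Rousseeuw and V. Yohai (1984). Robust regression by means of S-estimators. In \emph{Robust and Nonlinear Time Series Analysis}. Springer.
\bibitem{SY} M. Salibi\'an-Barrera and V. Yohai (2006). A fast algorithm for S-regression estimates. \emph{J. Comput. Graph. Statist.} 15.
\bibitem{SBG} N. St\"adler, P. B\"uhlmann and S. van de Geer (2010). $\ell_1$-penalization for mixture regression models. \emph{TEST} 19.
\bibitem{TT} K. Tatsuoka and D. Tyler (2000). On the uniqueness of S-functionals and M-functionals under nonelliptical distributions. \emph{Ann. Statist.} 28.
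\bibitem{Zhang} C.-H. Zhang (2010). Nearly unbiased variable selection under minimax concave penalty. \emph{Ann. Statist.} 38.
\bibitem{ZMSX} R. Zhang, Y. Mei, J. Shi and H. Xu (2022). Robustness and tractability for non-convex M-estimators. \emph{Statist. Sinica} 32, 1295--1316. Statements and numbering follow arXiv:1906.02272.
\end{thebibliography}

\end{document}
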